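# EXPONENTIAL RATES IN EMPIRICAL GEOMETRY: AN ELEMENTARY APPROACH

Claude

*Autonomous unpublished manuscript*

A sample from a compactly supported law $P$ on $\mathbb R^m$ is observed with independent additive errors of known distribution. Koltchinskii (2000) proved that, if the entropy dimension of the support belongs to a known finite set, a deconvolution estimate finds it with exponentially small probability of error. We give a short proof of this theorem, for the same estimate and a slightly wider range of parameters. It uses one scalar tail bound for each ball of a covering and a nonrandom pigeonhole count. The same lemma gives short proofs of exponential rates for the hierarchical cluster tree and for normal errors with unknown covariance.

*Key words and phrases.* Deconvolution, entropy dimension, cluster tree, Hoeffding's inequality.

## 1. Introduction

Our purpose is to simplify the proof of the main theorem of Koltchinskii (2000), cited below as [Ko]. This is Theorem 3.1 there, on recovering the dimension of the support of $P$ from noisy data. The estimate counts the balls of a fixed covering whose deconvolved mass reaches a threshold.

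The original proof rests on an exponential inequality that is uniform over infinite classes of sets ([Ko], Lemma 7.1). To obtain it, one represents the estimation error through the empirical characteristic function and bounds exponential moments of sums of $L_1$-valued random variables. Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman (2012) start from this inequality when they estimate homology under general noise. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) obtain a uniform bound for manifold estimation by bracketing. For related problems, see Capitao-Miniconi, Gassiat and Lehéricy (2023) on unknown noise, and Kim, Rinaldo and Wasserman (2016) on dimension estimation without noise. We know of no later proof of the theorem itself.

We regard each ball as a test. Two kinds of balls, both determined by $P$ alone, have to be classified correctly: those of large mass and those far from the support. For either kind, a mistake is a one-sided deviation of an average of bounded real variables. The other balls may be classified arbitrarily. It then remains to count the balls of large mass, which involves neither the noise nor the sample. No empirical characteristic function, vector-valued sum or variance estimate is needed.

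The closest earlier argument is in Remarks 7.2 and 7.3 of [Ko], where Bernstein's inequality is applied ball by ball. It requires a variance computation and two hypotheses absent from the theorem, namely a bounded noise density and an integrable kernel. Our count is the mass distribution principle of fractal geometry [see Falconer (1997)], which [Ko] applies to the random family of selected balls. The tail bound is due to Hoeffding (1963), and we include its proof.

The other two exponential rates announced in the abstract of [Ko] can be treated in the same way. For the cluster tree, one inclusion between parallel sets replaces the chains of balls and the perturbation lemma used there. We work with single linkage, whose stability is studied in general by Carlsson and Mémoli (2010); some restriction on the linkage is necessary (Remark 4.2). For normal errors, we estimate the covariance by sample quantiles, in place of the minimum distance estimate of [Ko] and its analysis by symmetrization and random entropy. Other estimates of the noise level are given by Matias (2002) and Butucea and Matias (2005). Order statistics are used for support estimation under normal noise by Brunel, Klusowski and Yang (2018). We do not revisit the remaining results of [Ko].

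Section 2 fixes the notation, and Section 3 states the main theorem. Sections 4 and 5 contain the two further results, and Section 6 the proofs. The main theorem does not depend on Sections 4 and 5.

## 2. The model and the deconvolving measure: preliminaries

We observe $Y_j=X_j+\xi_j$, $1\le j\le n$. All the $X_j$ and $\xi_j$ are independent, with laws $P$ and $\mu$, respectively. Write $S:=\operatorname{supp}(P)$.

Balls $B(z;r)$ and distances refer to a fixed norm $|\cdot|$ on $\mathbb R^m$. For $B=B(z;r)$ put $B^+:=B(z;2r)$. We also write
$$\operatorname{dist}(A,A'):=\inf\{|x-y|:x\in A,\ y\in A'\},\qquad A^r:=\{x:\operatorname{dist}(x,A)\le r\}.$$

Let $\Psi$ be a probability measure. As in [Ko], $\mu$ and $\Psi$ are symmetric, a tilde denotes the characteristic function, and the kernel $\mathscr K$ is of one of two types:

(a) $\mathscr K$ is a finite signed measure with $\mathscr K*\mu=\Psi$;

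(b) $\tilde\mu$ has no zeros, $\tilde\Psi/\tilde\mu\in L_1(\mathbb R^m)$, and $\mathscr K(A):=\int_AK(x)\,dx$ for bounded Borel $A$, where
$$K(x):=(2\pi)^{-m}\int e^{-i(t,x)}\,\frac{\tilde\Psi(t)}{\tilde\mu(t)}\,dt.\tag{2.1}$$

The deconvolving empirical measure is
$$\hat P_n(A):=n^{-1}\sum_{j=1}^n\mathscr K(A-Y_j).$$

We use two of its properties. First, the summands are bounded on balls of a given radius:
$$b_r:=\sup_z|\mathscr K(B(z;2r))|<\infty.\tag{2.2}$$
This is clear in case (a), and in case (b) the function $K$ is bounded.

Second, if $X$ and $\eta$ are independent with laws $P$ and $\Psi$, then for bounded Borel $A$,
$$\mathbb E\hat P_n(A)=\mathbb P\{X+\eta\in A\}.\tag{2.3}$$
In case (a) this says that $\mathscr K*\mu*P=\Psi*P$. In case (b), Fubini's theorem gives $\mathbb EK(x-\xi_1)=(2\pi)^{-m}\int e^{-i(t,x)}\tilde\Psi(t)\,dt$, which is the density of $\Psi$ at $x$. Integrating over $x\in A-X_1$ and averaging over $X_1$ gives (2.3). This identity is standard [see Stefanski and Carroll (1990)].

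## 3. Recovery of the dimension

Let $N(S;\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $S$. When the limit exists, set
$$\dim(P):=\lim_{\varepsilon\to0}\frac{\log N(S;\varepsilon)}{\log(1/\varepsilon)}.$$
Let $\mathscr D\subset[0,m]$ be a finite set with at least two elements (otherwise there is nothing to estimate). Denote its maximum by $D$ and the least gap between its elements by $\delta$. For each $\varepsilon$, fix a minimal covering $\mathscr N(\varepsilon)$ of $B(0;1)$ by balls of radius $\varepsilon$.

Given $\Theta,C>0$, the class $\mathscr P(\mathscr D,\Theta,C)$ consists of the laws $P$ such that $S\subset B(0;1)$, $d:=\dim(P)\in\mathscr D$ and, for all $\varepsilon\in(0,1)$,
$$\operatorname{card}\{B\in\mathscr N(\varepsilon):\operatorname{dist}(B^+,S)\le\varepsilon\}\le\Theta\varepsilon^{-d},\tag{3.1}$$
$$P(B)\le C\varepsilon^d\quad\text{for every ball }B\text{ of radius }\varepsilon.\tag{3.2}$$
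The balls in (3.1) cover $S$, so $\Theta C\ge1$ whenever the class is nonempty. In particular, the condition on $\varepsilon$ in the theorem below implies $\varepsilon<1$.

Put
$$\hat N_n:=\operatorname{card}\{B\in\mathscr N(\varepsilon):\hat P_n(B^+)\ge2\gamma\}.$$
Koltchinskii's estimate $\hat d_n$ is the point of $\mathscr D$ nearest to $\log\hat N_n/\log(1/\varepsilon)$. In case of a tie, or if $\hat N_n=0$, take the smallest candidate.

**Theorem 3.1.** *Let*
$$0<\varepsilon<(\Theta\vee2C)^{-2/\delta},\qquad 0<\gamma\le\frac{\varepsilon^D}{8\Theta},\qquad\Psi\{x:|x|\ge\varepsilon\}\le\gamma.$$
*Then, for all $n\ge1$,*
$$\sup_{P\in\mathscr P(\mathscr D,\Theta,C)}\mathbb P\{\hat d_n\ne\dim(P)\}\le\Lambda q^n,$$
*where $\Lambda=\operatorname{card}\mathscr N(\varepsilon)$ and $q=\exp\{-\gamma^2/(2b_\varepsilon^2)\}$.*

This contains Theorem 3.1 of [Ko], which asserts the existence of $\Lambda>0$ and $q\in(0,1)$ under the stronger restriction $\gamma<(\varepsilon^D/(12\Theta))\wedge(1/2)$. The proof in [Ko] yields the absolute prefactor $\Lambda=4$, whereas our exponent $\log(1/q)$ is at least sixteen times the one obtained in that proof.

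## 4. Recovery of the cluster tree

Let $E$ be a compact set with finitely many connected components, called clusters, and let $t\ge0$. Let $\mathscr V_1$ be the family of clusters. Given $\mathscr V_j$, let $\delta_j$ be the least value of $\operatorname{dist}(V,W)$ over distinct $V,W\in\mathscr V_j$. Link $V$ and $W$ if $\operatorname{dist}(V,W)\le\delta_j+t$. The family $\mathscr V_{j+1}$ is obtained by uniting the sets in each connected component of this graph. The construction ends when $\mathscr V_J=\{E\}$. With $\delta_0:=0$ and $\delta_J:=\infty$, the numbers $\delta_j$ increase strictly.

The members of all the $\mathscr V_j$, ordered by inclusion, form a tree $\mathscr G_t(E)$. The height of a vertex $V$ is $\delta_j$ for the last $j$ with $V\in\mathscr V_j$. We write $\cong$ for an isomorphism of trees that preserves the order of the heights. The object to be estimated is $\mathscr G_0(S)$.

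Given a function $\tau$ and $\Delta>0$, let $\mathscr P^{\tau,\Delta}$ be the class of laws $P$ such that:

1. $S\subset B(0;1)$.
2. $P(B^+)\ge\tau(2s)$ for every ball $B$ of radius $s\in(0,1)$ that meets $S$.
3. $S$ has finitely many clusters, and $\delta_j-\delta_{j-1}\ge\Delta$ at every level of $\mathscr G_0(S)$.

Let $Z$ be the set of centers of a minimal covering of $B(0;1)$ by balls of radius $\varepsilon/4$. We take $0<\varepsilon<4$, so that condition 2 applies to these balls. In terms of centers, the estimate of [Ko] is
$$\hat R:=\{z\in Z:\hat P_n(B(z;\varepsilon))\ge2\gamma\},\qquad\hat S:=(Z\cap\hat R^{4\varepsilon})^{\varepsilon},\qquad\hat{\mathscr G}_n:=\mathscr G_{7\varepsilon}(\hat S).$$

**Theorem 4.1.** *Let $\varepsilon<\Delta/14$, $0<\gamma\le\tau(\varepsilon/2)/4$ and $\Psi\{x:|x|\ge\varepsilon/2\}\le\gamma$. Then, for all $n\ge1$,*
$$\sup_{P\in\mathscr P^{\tau,\Delta}}\mathbb P\{\hat{\mathscr G}_n\not\cong\mathscr G_0(S)\}\le\operatorname{card}(Z)\exp\{-n\gamma^2/(2b_{\varepsilon/2}^2)\}.$$

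This contains Theorem 4.1 of [Ko] for the dissimilarity $\operatorname{dist}$. Counting leaves gives the same bound for the number of clusters.

**Remark 4.2.** In [Ko], other dissimilarities may replace $\operatorname{dist}$ in the construction of the tree, including the Hausdorff distance. For that choice the assertion is false. Let $P_a$, $0\le a\le1/4$, be uniform on $[-1/2,-a]\cup[a,1/2]$. For $a>0$ there are two clusters at Hausdorff distance $1/2+a$, while $P_0$ has one cluster. All these laws would belong to $\mathscr P^{\tau,\Delta}$ with $\Delta=1/2$ and $\tau(s)=(s/2)\wedge(1/4)$. The laws of the sample under $P_a$ and $P_0$ differ by at most $2an$ in total variation. Letting $a\to0$ shows that every estimate has worst-case error probability at least $1/2$.

## 5. Normal errors with unknown covariance

Let the norm be Euclidean and $\mu=N(0;\Sigma)$. Here $\Sigma$ belongs to the compact convex set $\mathscr M$ of symmetric nonnegative definite matrices with operator norm at most $M$. Assume that
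$$\int|\tilde\Psi(t)|\,e^{M|t|^2/2}\,dt<\infty,\tag{5.1}$$
so that (2.1) defines a kernel $K_\Sigma$ for every $\Sigma\in\mathscr M$. This holds, for example, if $\tilde\Psi$ has compact support.

Fix $T\ge1$ and put $k:=\lceil n\Phi(T)\rceil$, where $\Phi$ is the standard normal distribution function. For $u\in\mathbb R^m$, let $T\hat\sigma(u)$ be the $k$th smallest of the inner products $(u,Y_j)$. Let $\hat\Sigma$ be the point of $\mathscr M$ nearest, in the Frobenius norm $\|\cdot\|_F$, to the matrix with entries
$$2\hat\sigma^2\Big(\frac{e_i+e_l}2\Big)-\frac{\hat\sigma^2(e_i)+\hat\sigma^2(e_l)}2,\qquad1\le i,l\le m,\tag{5.2}$$
where $e_1,\dots,e_m$ is the standard basis.

**Theorem 5.1.** *Assume (5.1), and let $T$ be sufficiently large, depending only on $m,M,\Psi,\varepsilon,\gamma$. Under the conditions of Theorem 3.1 or Theorem 4.1, compute the corresponding estimate with the kernel $K_{\hat\Sigma}$. Then there are $\Lambda>0$ and $q\in(0,1)$ such that its error probability is at most $\Lambda q^n$, for all $n$, all $P$ in the corresponding class and all $\Sigma\in\mathscr M$.*

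The covariance estimate differs from that in Section 6 of [Ko]. The conditions (6.2) and (6.10) imposed there, on the decay of $\tilde P$ and on the least eigenvalue of $\Sigma$, are not needed.

## 6. Proofs

If $W,W_1,\dots,W_n$ are i.i.d. with $|W|\le b$, Hoeffding's inequality states that
$$\mathbb P\Big\{n^{-1}\sum_{j=1}^nW_j-\mathbb EW\ge t\Big\}\le e^{-nt^2/(2b^2)},\qquad t>0.\tag{6.1}$$
We recall the usual proof. The function $f(s):=\log\mathbb Ee^{s(W-\mathbb EW)}$ satisfies $f(0)=f'(0)=0$. Also $f''(s)\le b^2$, since $f''(s)$ is the variance of $W$ under an exponentially tilted law. Hence $f(s)\le s^2b^2/2$, and Markov's inequality with $s=t/b^2$ gives (6.1). Replacing $W$ by $-W$ bounds the lower tail.

Let $\mathscr B$ be a finite family of balls of radius $r$. Call $B\in\mathscr B$

- *heavy* if $P(B)\ge4\gamma$;
- *remote* if $\operatorname{dist}(B^+,S)>r$;
- *selected* if $\hat P_n(B^+)\ge2\gamma$.

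The selection is *correct* if it includes every heavy ball and no remote ball.

**Lemma 6.1.** *If $\Psi\{x:|x|\ge r\}\le\gamma$, then the selection is incorrect with probability at most $\operatorname{card}(\mathscr B)\exp\{-n\gamma^2/(2b_r^2)\}$.*

**Proof.** Outside an event of probability at most $\gamma$, we have $X\in S$ and $|\eta|<r$. Then $X+\eta\in B^+$ if $X\in B$, and $X+\eta\notin B^+$ if $B$ is remote. By (2.3),
$$\mathbb E\hat P_n(B^+)\ge3\gamma\ \text{ for heavy }B,\qquad\mathbb E\hat P_n(B^+)\le\gamma\ \text{ for remote }B.\tag{6.2}$$
A mistake on a given ball therefore requires $\hat P_n(B^+)$ to deviate from its mean by at least $\gamma$ in a specified direction. Apply (6.1) with $W_j=\mathscr K(B^+-Y_j)$ and $b=b_r$, and sum over $\mathscr B$. □

**Proof of Theorem 3.1.** Take $\mathscr B=\mathscr N(\varepsilon)$ and $r=\varepsilon$, and let $H$ be the number of heavy balls. The balls that are not remote cover $S$, and by (3.1) there are at most $\Theta\varepsilon^{-d}$ of them. Adding their masses and using (3.2), we get
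$$1\le HC\varepsilon^d+4\gamma\,\Theta\varepsilon^{-d}\le HC\varepsilon^d+\tfrac12.$$
Since $\Theta\vee2C<\varepsilon^{-\delta/2}$, a correct selection satisfies
$$\varepsilon^{-d+\delta/2}<\frac{\varepsilon^{-d}}{2C}\le H\le\hat N_n\le\Theta\varepsilon^{-d}<\varepsilon^{-d-\delta/2}.$$
Then $|\log\hat N_n/\log(1/\varepsilon)-d|<\delta/2$, so $\hat d_n=d$. Lemma 6.1 completes the proof. □

**Proof of Theorem 4.1.** Apply Lemma 6.1 with $r=\varepsilon/2$ and $\mathscr B=\{B(z;\varepsilon/2):z\in Z\}$. It suffices to show that a correct selection gives the right tree. If $B(z;\varepsilon/4)$ meets $S$, then $B(z;\varepsilon/2)$ is heavy. Thus a correct selection satisfies
$$S\subset\hat R^{\varepsilon/4},\qquad\hat R\subset S^{3\varepsilon/2}.$$
The convex set $U:=\{x:|x|\le1+\varepsilon/4\}$ contains $S$ and, by minimality of the covering, $Z$. Each point of $U$ is within $\varepsilon/2$ of $Z$. Hence
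$$U\cap S^{13\varepsilon/4}\subset U\cap\hat R^{7\varepsilon/2}\subset\hat S\subset S^{13\varepsilon/2}.\tag{6.3}$$

*The clusters.* Given $y\in\hat S$, choose $w\in Z$, $z\in\hat R$ and $x\in S$ with $|y-w|\le\varepsilon$, $|w-z|\le4\varepsilon$ and $|z-x|\le3\varepsilon/2$. The polygonal path $y,w,z,x$ lies in $\{w\}^\varepsilon\cup(U\cap\hat R^{7\varepsilon/2})\subset\hat S$. Since $S\subset\hat S$, every component of $\hat S$ therefore contains a cluster of $S$.

The clusters $S_i$ of $S$ are at mutual distances at least $\delta_1\ge\Delta>14\varepsilon$, so the compact sets $S_i^{13\varepsilon/2}$ are disjoint. By (6.3), the clusters of $\hat S$ are exactly the sets $\hat S_i:=\hat S\cap S_i^{13\varepsilon/2}$.

*The distances.* For $i\ne l$,
$$13\varepsilon/2\le\operatorname{dist}(S_i,S_l)-\operatorname{dist}(\hat S_i,\hat S_l)\le13\varepsilon.\tag{6.4}$$
The upper bound is immediate. For the lower bound, take a shortest segment between $S_i$ and $S_l$. It lies in $U$, so by (6.3) its two end pieces of length $13\varepsilon/4$ lie in $\hat S_i$ and $\hat S_l$. Taking minima extends (6.4) to disjoint unions $V,W$ of clusters and the corresponding unions $\hat V,\hat W$.

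*The tree.* Suppose that level $j<J$ of $\hat{\mathscr G}_n$ is $\{\hat V:V\in\mathscr V_j\}$, as is true for $j=1$. Let $\hat\delta_j$ be its least distance. By (6.4), $\delta_j-\hat\delta_j$ also lies in $[13\varepsilon/2,13\varepsilon]$. So for distinct $V,W\in\mathscr V_j$ the numbers
$$g:=\operatorname{dist}(V,W)-\delta_j,\qquad\hat g:=\operatorname{dist}(\hat V,\hat W)-\hat\delta_j$$
differ by at most $13\varepsilon/2$.

If $V,W$ are linked, then $g=0$, so $\hat g<7\varepsilon$ and $\hat V,\hat W$ are linked. If $V,W$ lie in different members of $\mathscr V_{j+1}$, then $g\ge\delta_{j+1}-\delta_j>14\varepsilon$, so $\hat g>7\varepsilon$ and $\hat V,\hat W$ are not linked. The two graphs thus have the same components, and by induction all levels correspond. Heights are ordered by their level indices, so $\hat{\mathscr G}_n\cong\mathscr G_0(S)$. □

**Remark 6.2.** The inner inclusion in (6.3) is what preserves ties. A Hausdorff distance smaller than the tolerance $t$, as assumed in Lemma 7.4 of [Ko], is not enough. For small $t$, the tree $\mathscr G_0(\{0,1,2\})$ has one merging step, while $\mathscr G_t(\{0,1+0.9t,2\})$ has two.

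**Proof of Theorem 5.1.** Let $\mathscr B$ and $r$ be as in the relevant proof above. Both proofs use the sample only through correctness of the selection, so it suffices to bound the probability of an incorrect selection.

By (5.1) and dominated convergence, $\Sigma\mapsto K_\Sigma$ is continuous on the compact set $\mathscr M$ in the supremum norm. Hence $b_r\le b$ for a constant $b$ independent of $\Sigma$. By uniform continuity, there is also $\kappa>0$ such that, if $\|\hat\Sigma-\Sigma\|_F\le\kappa$, replacing $K_\Sigma$ by $K_{\hat\Sigma}$ changes every $\hat P_n(B^+)$ by at most $\gamma/2$. By (6.2) and (6.1) with $t=\gamma/2$, the selection made with $K_{\hat\Sigma}$ is incorrect with probability at most
$$\operatorname{card}(\mathscr B)\,e^{-n\gamma^2/(8b^2)}+\mathbb P\{\|\hat\Sigma-\Sigma\|_F>\kappa\}.\tag{6.5}$$

For $|u|\le1$, write $(u,\xi_j)=\sigma(u)G_j$, where $\sigma(u):=(\Sigma u,u)^{1/2}\le\sqrt M$ and the $G_j$ are i.i.d. standard normal. Since $|(u,X_j)|\le1$, the order statistic $G_{(k)}$ satisfies $|T\hat\sigma(u)-\sigma(u)G_{(k)}|\le1$.

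If $|G_{(k)}-T|>1$, the empirical distribution function of the $G_j$ is either below $\Phi(T)$ at $T+1$ or at least $\Phi(T)$ at $T-1$. In both cases it deviates from its mean by at least $c:=\Phi(T+1)-\Phi(T)$. Applying (6.1) to indicators gives
$$\mathbb P\{|\hat\sigma(u)-\sigma(u)|>(1+\sqrt M)/T\}\le2e^{-nc^2/2}.$$

With $\sigma$ in place of $\hat\sigma$, formula (5.2) gives the entries of $\Sigma$, and it involves at most $m^2$ vectors $u$. Projection onto $\mathscr M$ does not increase the distance to $\Sigma$. Therefore $\|\hat\Sigma-\Sigma\|_F\le L/T$ outside an event of probability at most $2m^2e^{-nc^2/2}$, where $L$ depends only on $m$ and $M$. For $T\ge L/\kappa$ this bounds the last term in (6.5). □
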